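# The Price of an Unknown Noise Matrix for Non-decomposable Performance Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise-corrected algorithms for non-decomposable performance measures need the label-noise matrix or a consistent estimate of it. Without anchor points or a similar assumption, no such estimate exists. We ask how close to the Bayes optimal loss a learner can then come. For symmetric convex measures of the per-class errors, we determine the best achievable ratio in the limit of small Bayes error. With $n$ classes it is $2/\sqrt3$ for the Q-mean ($n\ge3$), it is $2-1/n$ for the worst-class error, and it never exceeds $2-1/n$. It equals $1$ exactly when the measure agrees to first order with the balanced error, as the H-mean and G-mean do. The upper bounds come from an algorithm that reduces unknown noise to an unknown nonnegative offset of each class's error. It has a finite-sample guarantee and never estimates the noise matrix. In contrast, correction with the usual anchor-point estimate can lose a factor of order $\sqrt n$ in Q-mean, even with unlimited data.

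## 1 INTRODUCTION

Under class imbalance, classifiers are often judged by a nonlinear summary of their per-class errors, such as the H-mean, G-mean, Q-mean or worst-class error. Zhang and Agarwal (2024) showed how to optimize smooth convex measures when the labels are corrupted by a known noise matrix $T$. If an estimate $\hat T$ is used, their regret bound gains a term proportional to $\|\hat T^{-1}-T^{-1}\|_1$.

In general that term cannot be driven to zero. Different clean distributions, each with its own noise matrix, can generate the same noisy data. The usual response is to add an assumption that identifies $T$. We ask instead: *if nothing identifies the noise matrix, by what factor must a learner miss the optimum, and how does this factor depend on the performance measure?*

We answer this question in the regime where the classes overlap a little. There the unidentifiable part of $T$ is small, but it has the same order as the optimal loss. We show that the learner can see how per-class errors *change* from one classifier to another, but cannot see their levels. This is harmless for a linear measure. It is costly for a measure that asks the learner to favor whichever classes are doing worst. Table 1 gives the resulting factors, which we call prices.

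**Table 1: Price of an Unknown Noise Matrix (Theorems 5 and 11)**

| Performance measure | Price |
|---|---|
| Balanced error, H-mean, G-mean | $1$ |
| Q-mean, $n=2$ | $(1+\sqrt5)/(2\sqrt2)\approx1.144$ |
| Q-mean, every $n\ge3$ | $2/\sqrt3\approx1.155$ |
| $\ell_p$ mean of the errors, $n\to\infty$ | $A_p^{1/p}$, see (2) |
| Worst-class error | $2-1/n$ |
| Any symmetric convex measure | at most $2-1/n$ |

Our contributions are as follows.

- **Algorithms.** One linear program per class turns the noisy problem into a clean problem with unknown nonnegative offsets. The multiplicative distortion does not depend on $n$, $T$ or the class priors. We then choose a classifier that is good for all offsets at once.
- **Theory.** We prove a finite-sample bound, and a matching lower bound for all learners and sample sizes. The lower bound holds near every invertible noise matrix with positive entries.
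- **Comparison.** We show that the noise-corrected Q-mean objective, used with the anchor-point estimate of $T$, has ratio at least $\sqrt{n-1}/3$.

### 1.1 Related Work

**Non-decomposable measures.** Narasimhan et al. (2015) optimize convex functions of the confusion matrix by mixing plug-in classifiers, and our classifiers have this form. Zhang and Agarwal (2024) added noise corrections to that method, obtaining the noise-corrected Frank–Wolfe algorithm (NCFW). Their bound is additive and depends on a smoothness constant, which for the Q-mean diverges as the error tends to zero.

**Learning with an identifiable noise matrix.** Known routes to identification include anchor points (Liu and Tao, 2016; Patrini et al., 2017), irreducibility (Scott et al., 2013; Katz-Samuels et al., 2019), sufficient scattering (Li et al., 2021) and parametric density ratios (Zhang et al., 2026). Scott et al. (2013) are closest to us in aim: they prove consistency for the binary worst-class error under mutual irreducibility. De Juan et al. (2026) give finite-sample bounds for estimating $T$, with a bias that persists when anchor points are absent.

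**Learning without identifiability.** The binary balanced error can be optimized without knowing the noise (Menon et al., 2015), but the Bayes classifier is usually not identified (Bakshi and Maity, 2023). Zhu et al. (2024) bound the unavoidable excess 0-1 risk under instance-dependent noise. We know of no earlier sharp approximation ratio for the Q-mean or the worst-class error under an unknown noise matrix. Our lower bound uses the familiar device of absorbing a mixture of the classes into the noise (Scott et al., 2013).

**Load balancing and $\ell_1$ minimization.** Our main constants have appeared in online load balancing on identical machines. Greedy scheduling has ratio $2-1/n$ for the maximum load (Graham, 1966). Its ratio for the sum of squared loads is $4/3$ (Avidor et al., 2001, who also treat $\ell_p$ norms). Our hard instances follow the pattern of theirs: an evenly spread load is followed by a few large additions. Our upper bounds must cover general convex sets of load vectors. Our linear programs are related to the $\ell_1$ programs of Spielman et al. (2012) for dictionary learning.

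### 1.2 Organization and Notation

**Organization.** Section 2 defines the price. Section 3 solves the offset problem, and Section 4 reduces label noise to it. Section 5 gives the upper and lower bounds, Section 6 the comparison with anchor points, and Section 7 concludes. Proofs are in Appendix A.

**Notation.** We write $[n]=\{1,\dots,n\}$ with $n\ge2$, and $\Delta_n$ for the probability simplex. The vectors $\mathbf 1$, $\mathbf 1_i$ and $\mathbf 1_S$ are the all-ones vector, a unit vector and the indicator of a set. Inequalities between vectors are coordinatewise. For matrices, $\|\cdot\|_1$ is the induced norm. We omit the argument $X$ in expectations over instances. The letters $c,C$ denote positive absolute constants that may change between statements.

## 2 PRELIMINARIES AND BACKGROUND

**Noisy labels.** The clean distribution $D$ on $\mathbb R^d\times[n]$ has priors $\pi_i>0$, class-conditional distributions $P_i$ and class probabilities $\eta(x)\in\Delta_n$. The density of $P_i$ with respect to the law of $X$ is $r_i=\eta_i/\pi_i$. A label $j$ is replaced by $i$ with probability $T_{ij}$, independently of $X$. The matrix $T$ is invertible and unknown. The learner samples from the resulting distribution $\tilde D$, whose class probabilities are $\tilde\eta=T\eta$.

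**Performance measures.** For a randomized classifier $h:\mathbb R^d\to\Delta_n$, put

$$R_{ij}[h]=\mathbf E[r_ih_j],\qquad e_i[h]=1-R_{ii}[h],\qquad \varepsilon=\varepsilon(D)=\min_h\|e[h]\|_\infty .$$

Thus $R[h]$ is the row-normalized confusion matrix, $e[h]$ is the vector of per-class errors, and $\varepsilon$ is the Bayes worst-class error. Minima over classifiers exist by weak-$*$ compactness.

**Definition 1 (Symmetric convex measure).** A *symmetric convex measure* is a loss $\phi(e[h])$, where $\phi:[0,1]^n\to\mathbb R_+$ is continuous, convex, nondecreasing and permutation invariant, with $\phi(0)=0$ and $\lim_{t\downarrow0}\phi(t\mathbf 1)/t>0$. We scale $\phi$ so that this limit is $1$. Its *tangent norm* is

$$N(v)=\lim_{t\downarrow0}\phi(t|v|)/t .$$

We write $\phi_D^*$ and $N_D^*$ for the minima of $\phi(e[h])$ and $N(e[h])$.

Throughout, $N$ is a norm that is invariant under permutations and sign changes, with $N(\mathbf 1)=1$. It is therefore monotone on $\mathbb R^n_+$, and $\|v\|_1/n\le N(v)\le\|v\|_\infty$. Convexity and Dini's theorem give

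$$N(e)\le\phi(e)\ \text{ for all }e,\qquad \phi(e)=(1+o(1))N(e)\ \text{ as }e\to0. \tag{1}$$

**Example 1.** The balanced error $\|e\|_1/n$, the Q-mean $\|e\|_2/\sqrt n$ and the worst-class error $\|e\|_\infty$ are their own tangent norms. The H-mean loss $1-n/\sum_i(1-e_i)^{-1}$ and the G-mean loss $1-\prod_i(1-e_i)^{1/n}$ both have tangent norm $\|e\|_1/n$.

**Learning goal.** Renaming the clean classes does not change $\tilde D$, so some convention must tie classes to labels. We say that $T$ has *margin* $\gamma$ if $T_{jj}\ge T_{ij}+\gamma$ for all $i\ne j$. This condition does not identify $T$.

**Definition 2 (Price).** Fix $\gamma\in(0,1)$ and $\pi_0\in(0,1/n)$. Let $\mathcal P_t$ contain the pairs $(D,T)$ with margin $\gamma$, smallest prior $\pi_{\min}\ge\pi_0$, and $0<\varepsilon(D)\le t$. Define

$$\operatorname{price}(\phi)=\lim_{t\downarrow0}\ \inf_{\mathcal A}\ \sup_{(D,T)\in\mathcal P_t}\ \limsup_{m\to\infty}\ \frac{\mathbf E_{\tilde S\sim\tilde D^m}\,\phi(e[\mathcal A(\tilde S)])}{\phi_D^*},$$

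where $\mathcal A$ ranges over all learning algorithms.

The price will turn out not to depend on $\gamma$ or $\pi_0$.

## 3 BALANCING ERRORS UNDER UNKNOWN OFFSETS

We first study a problem with no label noise. A learner picks an achievable error vector, and an adversary then adds a nonnegative offset to each coordinate.

**Definition 3 (Error set).** For a finite set $\mathcal Z$ and weights $\nu_1,\dots,\nu_n:\mathcal Z\to\mathbb R_+$, the *error set* is the polytope

$$K=\Big\{\Big(\sum_{x\in\mathcal Z}\nu_i(x)(1-h_i(x))\Big)_{i\in[n]}\ :\ h:\mathcal Z\to\Delta_n\Big\}.$$

**Definition 4 (Safe point).** A point $z\in K$ is *$\rho$-safe* if

$$N(a+z)\le\rho\,N(a+v)\qquad\text{for all }a\in\mathbb R_+^n,\ v\in K .$$

Let $\rho(N)$ be the least $\rho$ for which every error set has a $\rho$-safe point. The least value exists because error sets are compact.

**Example 2.** Take three classes, and let each pair share one point of weight $1$. Splitting every point evenly gives the errors $(1,1,1)$, and favoring class 1 gives $(0,\frac32,\frac32)$. With offset $(3,0,0)$ these become $(4,1,1)$ and $(3,\frac32,\frac32)$. Their Euclidean norms have ratio $2/\sqrt3$.

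For the Q-mean, this example is the worst case for any number of classes. To state the general result, define for $1<p<\infty$

$$A_p=\max_{y\ge1,\ \alpha\ge0}F_p(y,\alpha),\qquad F_p(y,\alpha)=\frac{1+(y-1)(1+\alpha)^p}{y^p+(y-1)\alpha^p}. \tag{2}$$

**Theorem 5 (Value of the offset problem).**

(a) For every $N$, we have $1\le\rho(N)\le2-1/n$. The upper bound is attained by $\|\cdot\|_\infty$. Moreover, $\rho(N)=1$ if and only if $N=\|\cdot\|_1/n$.

(b) For the Q-mean, $\rho(N)=2/\sqrt3$ if $n\ge3$, and $\rho(N)=(1+\sqrt5)/(2\sqrt2)$ if $n=2$.

(c) For $N=n^{-1/p}\|\cdot\|_p$ with $1<p<\infty$, we have $\rho(N)\le A_p^{1/p}$, and $\rho(N)\to A_p^{1/p}$ as $n\to\infty$.

Safe points are easy to find in the two main cases. For the Q-mean, the point of $K$ of least Euclidean norm is $2/\sqrt3$-safe. For the worst-class error, $z\in K$ is $\rho$-safe exactly when

$$z_i\le\min_{v\in K}\big(v_i+(\rho-1)\|v\|_\infty\big)\quad\text{for every }i, \tag{3}$$

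so $n+1$ linear programs suffice.

## 4 REDUCING UNKNOWN NOISE TO UNKNOWN OFFSETS

**Purification.** The coordinates of $\tilde\eta$ span the same space as the clean densities $r_i$. Suppose we have a rough *pilot* classifier $g$. For each class, we look for the function in this space that is most concentrated where the pilot predicts that class:

$$w_i\in\arg\max\big\{\mathbf E[g_i\,w^\top\tilde\eta]\ :\ \mathbf E|w^\top\tilde\eta|\le1\big\},\qquad f_i[h]=\mathbf E\big[|w_i^\top\tilde\eta|\,(1-h_i)\big]. \tag{4}$$

The vector $f[h]$ is determined by $\tilde D$, $g$ and $h$. The true density $r_i$ is feasible in (4), so the solution is at least as concentrated as the truth. As a result, $f$ essentially errs in only one direction.

Assume $\varepsilon\le1/10$ and $\|e[g]\|_\infty\le\theta\le1/3$, and set

$$\kappa=\frac{\theta}{1-\theta},\quad \omega=\frac{2\varepsilon}{(1-2\varepsilon)(1-\kappa)},\quad \Gamma=1+\frac{2\kappa}{1-2\varepsilon-\kappa},\quad \Phi=\Gamma\,\frac{1+\omega}{1-\omega}. \tag{5}$$

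**Proposition 6 (Unknown noise acts as an offset).** Under these assumptions, there is $a\in\mathbb R_+^n$ such that, for every classifier $h$ and every $N$,

$$(1-\omega)\,N(e[h])\ \le\ N(a+f[h])\ \le\ \Gamma(1+\omega)\,N(e[h]).$$

The distortion satisfies $\Phi\le13$. If $\theta\le1/10$, then $\Phi\le1+15\theta$.

Algorithm 1 carries out (4) on a sample and then picks a safe point.

> **Algorithm 1: Purify and Balance, $\mathrm{PB}(N,g)$**
>
> **Input:** a norm $N$; a pilot $g$; an estimate $\hat\eta:\mathbb R^d\to\Delta_n$ of $\tilde\eta$; two fresh samples of $m$ instances, with empirical means $\hat{\mathbf E}_1$ and $\hat{\mathbf E}_2$.
>
> 1. For each $i$, let $\hat w_i$ maximize $\hat{\mathbf E}_1[g_i\,w^\top\hat\eta]$ subject to $\hat{\mathbf E}_1|w^\top\hat\eta|\le1$. Put $q_i=|\hat w_i^\top\hat\eta|$.
> 2. Put $\hat f_i[h]=\hat{\mathbf E}_2[q_i(1-h_i)]$. Find a $\rho(N)$-safe point $z$ of the error set $\{\hat f[h]\}_h$.
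> 3. For $\lambda\in\mathbb R_+^n$, let $h^\lambda(x)=\arg\max_i\lambda_iq_i(x)$, with ties going to the smallest index.
>
> **Output:** a mixture $h$ of the classifiers $h^\lambda$ with $\hat f[h]\le z$.

We show in the appendix that such a mixture exists. Step 1 consists of $n$ linear programs. For the Q-mean with $n\ge3$, the remaining steps amount to minimizing $\|\hat f[h]\|_2^2$. This is a Frank–Wolfe problem with $h^\lambda$ as its linear oracle. We state our bounds for exact solutions.

**Obtaining a pilot.** When $T$ has a margin, the noisy plug-in classifier is good enough as a start. One run of Algorithm 1 then brings its worst-class error down to $O(\varepsilon)$, up to estimation error.

> **Algorithm 2: Learning without the noise matrix**
>
> **Input:** a norm $N$; a noisy sample, split into five parts of size $m$.
>
> 1. Learn $\hat\eta$ on the first part, and put $g^0(x)=\arg\max_i\hat\eta_i(x)$.
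> 2. Compute $g^1=\mathrm{PB}(\|\cdot\|_\infty,g^0)$ on the next two parts.
>
> **Output:** $h=\mathrm{PB}(N,g^1)$, computed on the last two parts.

At the population level, the margin is needed only to name the classes.

**Proposition 7 (A pilot for any invertible noise matrix).** Let $\varepsilon\le1/10$. Let $(g,w_1,\dots,w_n)$ maximize $\min_i\mathbf E[g_i\,w_i^\top\tilde\eta]$ subject to $\mathbf E|w_i^\top\tilde\eta|\le1$ for all $i$. Then $\|e[g]\|_\infty\le3\varepsilon$ after a renaming of the clean classes.

## 5 APPROXIMATION GUARANTEES AND LOWER BOUNDS

For $\delta\in(0,1)$, the estimation error in our bounds is

$$\xi=\frac{\|T^{-1}\|_1}{\pi_{\min}}\left(\mathbf E\|\hat\eta-\tilde\eta\|_1+\sqrt{\frac{n+\log(1/\delta)}{m}}\right).$$

The next two results are conditional on $\hat\eta$.

**Theorem 8 (Bound for Algorithm 1).** Let $T$ be any invertible noise matrix. Suppose $\varepsilon\le1/10$, $\|e[g]\|_\infty\le\theta\le1/3$ and $\xi\le c$. With probability at least $1-\delta$, the output of Algorithm 1 satisfies

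$$N(e[h])\le\rho(N)\,\Phi\,N_D^*+C\xi .$$

For example, a pilot with worst-class error $\theta\le1/10$ yields a Q-mean of at most $\frac2{\sqrt3}(1+15\theta)$ times the optimum, plus $C\xi$.

**Corollary 9 (Bound for Algorithm 2).** Suppose $T$ has margin $\gamma$, $\varepsilon\le\gamma\pi_{\min}/50$ and $\xi\le c\gamma$. With probability at least $1-2\delta$, the output of Algorithm 2 satisfies

$$N(e[h])\le\rho(N)(1+C\varepsilon)\,N_D^*+C\xi .$$

The factor $\rho(N)$ cannot be improved. This remains true for a learner that is given a good pilot and knows the noise matrix and the priors to any fixed accuracy.

**Theorem 10 (Lower bound).** Let $1\le\rho<\rho(N)$. Let $T^0$ be an invertible noise matrix with positive entries, and let $\pi^0$ be a positive prior. For all small $t>0$, there are finitely many pairs $(D^k,T^k)$ with the following properties.

(i) They all generate the same noisy distribution.

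(ii) $T^k=T^0+O(t)$, $\pi^k=\pi^0+O(t)$ and $\varepsilon(D^k)>0$. One classifier has worst-class error $O(t)$ under every $D^k$.

(iii) For every learner and every sample size, there is a $k$ under which the output satisfies $\mathbf E\,N(e[h])\ge\rho\,N^*_{D^k}$.

Together these results give our main theorem.

**Theorem 11 (The price of an unknown noise matrix).** Every symmetric convex measure $\phi$ with tangent norm $N$ has

$$\operatorname{price}(\phi)=\rho(N).$$

Algorithm 2 attains this price with any universally consistent class probability estimator.

## 6 COMPARISON WITH ANCHOR-POINT CORRECTION

The anchor-point estimate takes column $j$ of $\hat T$ to be $\tilde\eta(x)$ at a maximizer $x$ of $\tilde\eta_j$ (Patrini et al., 2017). Given $\hat T$, NCFW seeks to minimize the performance measure evaluated at $\hat T^{-1}\tilde C[h]$, where $\tilde C[h]$ is the noisy confusion matrix. We evaluate this approach with exact population quantities and exact minimization.

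**Proposition 12 (Anchor-point correction).** Let $n\ge3$ and $T=(1-\sigma)I+\frac\sigma n\mathbf 1\mathbf 1^\top$ with $0\le\sigma<1$. There are distributions $D_t$ with uniform priors and $\varepsilon(D_t)=O(t)$ with the following property. As $t\to0$, every minimizer of the anchor-corrected Q-mean has a true Q-mean of at least $\sqrt{n-1}/3-o(1)$ times the optimum.

In the construction, the purest point of every other class is slightly contaminated by one common class. The correction adds up these contaminations, and so underestimates the error on that class.

## 7 CONCLUSION

When classes overlap slightly, an unknown noise matrix acts as an unknown nonnegative offset of the per-class errors. The resulting price depends only on the tangent norm of the measure, and it equals $1$ only when that norm is the balanced error. Our constants are sharp in the limit of small Bayes error. The best ratio at a fixed Bayes error remains open, as does the case of measures that distinguish between the off-diagonal entries of a row of the confusion matrix.

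## A Proofs

### A.1 Proofs for Section 3

**Lemma 13 (Reduction to $n$ constraints).** Let $\rho\ge1$ and let $K$ be an error set. Suppose that for any $n$ pairs $(a^k,v^k)\in\mathbb R_+^n\times K$, some $z\in K$ satisfies $N(a^k+z)\le\rho N(a^k+v^k)$ for all $k$. Then $K$ has a $\rho$-safe point.

*Proof.* The sets $\{z\ge0:N(a+z)\le\rho N(a+v)\}$ are compact and convex, and they all contain $0$. By hypothesis, any $n$ of them have a common point in $K$. So any $n+1$ members of the family formed by these sets and $K$ intersect. Helly's theorem gives a point common to the whole family. ∎

**Lemma 14 (Hard error sets).** Let $M\ge2k\ge2$ be integers, and put $n=\binom Mk$ and $y=M/(M-k)$. There is a set $S\subset[n]$ with $|S|/n=k/M$ such that, for all $\alpha\ge0$,

$$\rho(N)\ge\frac{N(\alpha\mathbf 1_S+\mathbf 1)}{N(\alpha\mathbf 1_S+y\mathbf 1_{S^c})}.$$

For the $\ell_p$ norm, the right side is $F_p(y,\alpha)^{1/p}$.

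*Proof.* Identify the classes with the $k$-subsets of $[M]$, and join two classes if they are disjoint. This Kneser graph is regular, say of degree $b\ge1$. Let $\mathcal Z$ be its edge set. Put $\nu_i(x)=2/b$ if $i$ is an endpoint of $x$, and $\nu_i(x)=0$ otherwise. Each of the $nb/2$ edges contributes at least $2/b$ to the total error, so $\sum_iv_i\ge n$ for all $v\in K$.

The $\rho(N)$-safe points form a nonempty convex set. This set is invariant under the permutations of $[M]$, which act transitively on the classes. Averaging gives a safe point $\beta\mathbf 1$, and $\beta\ge1$.

Let $S$ consist of the subsets that contain the element $1$. No edge lies inside $S$. Assign each edge that meets $S$ to its endpoint in $S$, and split every other edge evenly. The errors vanish on $S$ and sum to $n$. They are constant on $S^c$, because the permutations fixing $1$ act transitively there. Hence $y\mathbf 1_{S^c}\in K$.

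Now apply Definition 4 with $a=\alpha\mathbf 1_S$, and use $\beta\ge1$. The last claim follows from $|S|/|S^c|=y-1$. ∎

**Proof of Theorem 5(a).**

*Upper bound.* Take $n$ pairs as in Lemma 13, and put $m_k=N(a^k+v^k)$. If some $m_k=0$, then $z=v^k=0$ works. Otherwise, we claim that some $\lambda\in\Delta_n$ satisfies

$$\sum_{j\ne k}\lambda_jm_j\le(1-1/n)\,m_k\qquad\text{for all }k .$$

By the minimax theorem, it suffices to show that every $w\in\Delta_n$ satisfies

$$b:=\min_j(1-w_j)m_j\le(1-1/n)\sum_kw_km_k .$$

This is clear if $b=0$. If $b>0$, Jensen's inequality gives

$$\sum_kw_km_k\ge b\sum_k\frac{w_k}{1-w_k}\ge b\,\frac n{n-1}.$$

This proves the claim. For $z=\sum_j\lambda_jv^j$, monotonicity gives $N(v^j)\le m_j$, so

$$N(a^k+z)\le N(a^k+\lambda_kv^k)+\sum_{j\ne k}\lambda_jN(v^j)\le(2-1/n)\,m_k .$$

*Worst-class error.* Apply Lemma 14 with $k=1$, $M=n$ and $\alpha=y=n/(n-1)$. The ratio is $(1+y)/y=2-1/n$.

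We also verify (3). If it holds, then for all $a$ and $v$,

$$a_i+z_i\le a_i+v_i+(\rho-1)\|v\|_\infty\le\rho\|a+v\|_\infty .$$

Conversely, safety with the offset $a=(\|v\|_\infty-v_i)\mathbf 1_i$ gives (3).

*The case $\rho(N)=1$.* Clearly $\rho(N)\ge1$. If $N=\|\cdot\|_1/n$, then any minimizer of $N$ on $K$ is $1$-safe.

Conversely, suppose $\rho(N)=1$. Consider a single point with weight $1$ for classes 1 and 2, and weight $0$ for the others. By symmetry and convexity, some $(\beta,\beta,0,\dots,0)$ with $\beta\ge1/2$ is $1$-safe. Hence

$$N\big(a+\tfrac12\mathbf 1_1+\tfrac12\mathbf 1_2\big)\le N(a+\mathbf 1_1)\qquad\text{for all }a\ge0 .$$

By scaling and symmetry, moving at most half of one coordinate of a nonnegative vector to another coordinate never increases $N$. At a vector with positive entries, a small move of this kind can be reversed, so it leaves $N$ unchanged. Thus $N$ is locally constant on the relative interior of $\Delta_n$, and hence constant on $\Delta_n$. Its value there is $1/n$. ∎

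**Proof of Theorem 5(b).**

*The case $n\ge3$.* Let $z$ minimize $\|\cdot\|_2$ on $K$, so that $\langle z,v-z\rangle\ge0$ for all $v\in K$. Expanding both sides verifies the identity

$$4\|a+v\|_2^2-3\|a+z\|_2^2=12\langle z,v-z\rangle+\|a+2v-3z\|_2^2+4\langle a,v\rangle .$$

The right side is nonnegative, so $z$ is $2/\sqrt3$-safe.

For $n=3$, Lemma 14 with $(M,k)=(3,1)$ gives the matching bound, since $F_2(3/2,3)=4/3$. For larger $n$, add classes with zero weight and zero offset.

*The case $n=2$.* Put $\rho^2=(3+\sqrt5)/4$. The lower bound is Lemma 14 with $(M,k)=(2,1)$, since $F_2(2,1+\sqrt5)=\rho^2$.

For the upper bound, put $\tau=1-\rho^{-2}=\sqrt5-2$ and $\beta(y)=\sqrt{\tau(\rho^2-y^2)}$. Then $\beta(1/2)=1/2$. Cauchy–Schwarz gives $(a_1+x)^2\le\rho^2a_1^2+x^2/\tau$. So for $a\ge0$, $0\le y\le1$ and $0\le x\le\beta(y)$,

$$\|a+(x,y)\|_2^2\le\rho^2a_1^2+\rho^2+2a_2y+a_2^2\le\rho^2\|a+(0,1)\|_2^2 . \tag{6}$$

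Next, for $\lambda\in(0,1)$ and $u=\lambda(1-\lambda)\le1/4$,

$$\frac{\beta(\lambda)^2\beta(1-\lambda)^2}{u^2}=\tau^2\Big(\frac{\rho^4-\rho^2}{u^2}+\frac{2\rho^2}{u}+1\Big).$$

This expression decreases in $u$ and equals $1$ at $u=1/4$. Therefore

$$\beta(\lambda)\beta(1-\lambda)\ge\lambda(1-\lambda). \tag{7}$$

By Lemma 13, it suffices to handle two pairs $(a,v)$ and $(a',v')$ with a point of the segment $[v,v']$. If $v$ and $v'$ are comparable, take the smaller one. Otherwise, move their coordinatewise minimum into both offsets. After scaling and relabeling, $v=(0,1)$ and $v'=(s,0)$ with $s\ge1$.

Since $\beta(1)>0$ and $\beta(0)<1$, some $\lambda\in(0,1)$ has $\lambda s=\beta(1-\lambda)$. Put $z=(\lambda s,1-\lambda)$. The first constraint follows from (6). By (7), $(1-\lambda)/s\le\beta(\lambda)$. So the second constraint also follows from (6), after dividing by $s$ and swapping the coordinates. ∎

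**Proof of Theorem 5(c).** Write $A=A_p$. We have $F_p(2,\alpha)>1$ for large $\alpha$. Also $F_p\le(1+1/\alpha)^p$, and $F_p\to0$ as $y\to\infty$ with $\alpha$ bounded. Finally, $F_p\le1$ if $y=1$ or $\alpha=0$. So $A>1$, and the maximum is attained at a point $(y,\alpha)$ with $y>1$ and $\alpha>0$.

*Upper bound.* The definition of $A$ says that

$$1+(w-1)\big[(1+a)^p-Aa^p\big]\le Aw^p\qquad(w\ge1,\ a\ge0),$$

with equality at $(w,a)=(y,\alpha)$. Hence $\mu=\max_{a\ge0}[(1+a)^p-Aa^p]$ is attained at $\alpha$, and $\mu\ge1$. The convex function $G(w)=Aw^p-1-\mu(w-1)$ has a local minimum of value $0$ at $y$. It is therefore nonnegative on $[0,\infty)$.

It follows that

$$(1+a)^p+\mu(w-1)\le A(a+w)^p\qquad(a,w\ge0).$$

Indeed, this holds when $w=0$ or $a=0$. On each segment where $a+w$ is constant, the left side is convex and the right side is constant. By homogeneity, all $a_i,v_i,z_i\ge0$ satisfy

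$$(a_i+z_i)^p+\mu z_i^{p-1}(v_i-z_i)\le A(a_i+v_i)^p .$$

If $z$ minimizes $\|\cdot\|_p$ on $K$, then $\sum_iz_i^{p-1}(v_i-z_i)\ge0$ for all $v\in K$. Summing over $i$ shows that $z$ is $A^{1/p}$-safe.

*Lower bound.* Lemma 14 covers every rational $y\in(1,2]$, and its instances can be padded with classes of zero weight. By continuity, it suffices to show that the maximizer has $y\le2$.

Put $s=p-1$. Stationarity gives $(1+\alpha)^s=A\alpha^s=\mu=pAy^s$. Hence $\alpha=p^{1/s}y$ and $Ay^s=(y+p^{-1/s})^s$. The equation $G(y)=0$ becomes

$$(y+p^{-1/s})^s\,\big(1-s(y-1)\big)=1 .$$

If $s\ge1$, positivity of the second factor gives $y<2$. If $s<1$, then $p^{-1/s}\le1/2$. The inequality $1-x\le\exp(-x)$ then gives $\exp(y-1)\le y+1/2$, which again forces $y<2$. ∎

### A.2 Proofs for Section 4

We use two facts. First, every $u\in\mathbb R^n$ satisfies

$$\mathbf E|u^\top r|\ge(1-2\varepsilon)\|u\|_1 . \tag{8}$$

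To see this, take $h$ with $\|e[h]\|_\infty=\varepsilon$. Then

$$\mathbf E|u^\top r|\ge\sum_{j,k}\operatorname{sgn}(u_k)\,u_jR_{jk}[h]\ge\sum_j|u_j|(1-2e_j[h]).$$

Second, if a nonnegative matrix $B$ has all row and column sums at most $s$, then

$$N(Bv)\le sN(v)\qquad(v\ge0). \tag{9}$$

This holds because $B$ is entrywise at most $s$ times a doubly stochastic matrix, and such a matrix is a convex combination of permutation matrices.

**Lemma 15 (Offsets from approximate purification).** Let $\varepsilon\le1/10$, $\varepsilon\le\kappa\le1/2$ and $0\le\zeta\le1/4$. Suppose $u_1,\dots,u_n\in\mathbb R^n$ satisfy

$$\mathbf E|u_i^\top r|=1,\qquad u_{ii}+\kappa s_i\ge1-\zeta,\qquad\text{where }s_i=\sum_{j\ne i}|u_{ij}| . \tag{10}$$

Put $f_i[h]=\mathbf E[|u_i^\top r|(1-h_i)]$ and $a_i=\max(u_{ii}-1,0)$. Then for all $h$ and $N$, with $\omega$ and $\Gamma$ as in (5),

$$(1-\omega)N(e[h])-2\zeta\le N(a+f[h])\le\Gamma(1+\omega)N(e[h])+12\zeta .$$

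*Proof.* The hypotheses give $\omega\le1/2$, $1-2\varepsilon-\kappa\ge3/10$ and $1/(1-2\varepsilon)\le\Gamma\le13/3$. By (8), $|u_{ii}|+s_i\le1/(1-2\varepsilon)$. Comparing with (10) yields

$$s_i\le\omega+2\zeta\le1,\qquad 0<u_{ii}\le\Gamma .$$

Fix $h$ and drop it from the notation. Put $d_i=u_{ii}-1$ and $b_i=\sum_{j\ne i}|u_{ij}|R_{ji}$.

*Step 1: the cross terms are small.* We have $b=Be$, where $B_{ij}=|u_{ij}|R_{ji}/e_j$ if $j\ne i$ and $e_j>0$, and $B_{ij}=0$ otherwise. Since $R_{ji}\le e_j$ for $j\neq i$, row $i$ sums to at most $s_i$. Since $\sum_{i\ne j}R_{ji}=e_j$, each column sums to at most $\max_is_i$. By (9) and $N(e)\le1$,

$$N(b)\le\omega N(e)+2\zeta . \tag{11}$$

*Step 2: the left inequality.* Write $u_i^\top r=u_{ii}r_i+\sigma_i$, so that $\mathbf E[|\sigma_i|h_i]\le b_i$. Then $1-f_i=\mathbf E[|u_i^\top r|h_i]$ is within $b_i$ of $u_{ii}(1-e_i)$. Equivalently,

$$|f_i+d_i(1-e_i)-e_i|\le b_i . \tag{12}$$

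Hence $e\le a+f+b$, and (11) gives the left inequality.

*Step 3: the right inequality.* By (12), $f_i+d_i\le u_{ii}e_i+b_i$. If $d_i\ge0$, this gives $a_i+f_i\le\Gamma(e_i+b_i)$.

If $d_i<0$, then $a_i=0$, $u_{ii}<1$ and $-d_i\le\kappa s_i+\zeta$. Therefore

$$f_i\le e_i+b_i+\kappa s_i+\zeta .$$

Applying (8) to $\sigma_i$ gives a bound in the other direction:

$$f_i\ge\mathbf E[|\sigma_i|(1-h_i)]-u_{ii}e_i\ge(1-2\varepsilon)s_i-b_i-e_i .$$

Together these imply $(1-2\varepsilon-\kappa)s_i\le2(e_i+b_i)+\zeta$. Substituting back gives $f_i\le\Gamma(e_i+b_i)+3\zeta$.

In both cases, $a+f\le\Gamma(e+b)+3\zeta\mathbf 1$. The right inequality follows from (11) and $2\Gamma+3\le12$. ∎

**Proof of Proposition 6.** The substitution $u=\operatorname{diag}(\pi)T^\top w$ is a bijection with $w^\top\tilde\eta=u^\top r$. The vector $u=\mathbf 1_i$ is feasible in (4), with objective $R_{ii}[g]>0$. So an optimal $u_i$ meets the constraint with equality and satisfies

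$$\sum_ju_{ij}R_{ji}[g]\ge R_{ii}[g].$$

Divide by $R_{ii}[g]\ge1-\theta$, and use $R_{ji}[g]\le\theta$ for $j\ne i$. This gives (10) with $\zeta=0$. Since $\varepsilon\le\theta\le\kappa\le1/2$, Lemma 15 applies.

The bounds $\omega\le1/2$ and $\Gamma\le13/3$ give $\Phi\le13$. If $\theta\le1/10$, then

$$\omega\le\frac{2\theta(1-\theta)}{(1-2\theta)^2}\le3\theta,\qquad \Gamma\le1+\frac{2\theta}{1-4\theta+2\theta^2}\le1+3.3\,\theta .$$

Hence $\Phi\le(1+3.3\theta)(1+3\theta)/(1-3\theta)\le1+15\theta$. ∎

**Proof of Proposition 7.** Use the same substitution. Taking $u_i=\mathbf 1_i$ and a classifier with worst-class error $\varepsilon$ shows that the maximum is at least $1-\varepsilon$. By (8), a maximizer satisfies, for each $i$,

$$1-\varepsilon\le\sum_ju_{ij}R_{ji}[g]\le\frac{\max_jR_{ji}[g]}{1-2\varepsilon}.$$

So every column of $R[g]$ has an entry of at least $1-3\varepsilon>1/2$. Since rows sum to $1$, these entries lie in distinct rows. They define the renaming. ∎

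### A.3 Proofs for Section 5

We use the following standard facts (Boucheron et al., 2005). For a class of functions bounded by $B$, with probability at least $1-\delta$, empirical and true means differ uniformly by at most $C(\mathfrak R_m+B\sqrt{\log(2/\delta)/m})$. Here $\mathfrak R_m$ is the Rademacher complexity. It is $O(B\sqrt{\log(2k)/m})$ for the convex hull of $k$ functions, and $O(\sqrt{k/m})$ for indicators of VC dimension $k$. Applying $L$-Lipschitz maps that fix $0$ at each sample point multiplies it by at most $2L$.

**Proof of Theorem 8.** All implied constants in this proof are absolute. Put $\Lambda=\|T^{-1}\|_1/\pi_{\min}$ and $\hat r=\operatorname{diag}(\pi)^{-1}T^{-1}\hat\eta$. Then $\|\hat r(x)\|_\infty\le\Lambda$ and $\mathbf E\|\hat r-r\|_\infty\le\xi$. Under the substitution above, $w^\top\hat\eta=u^\top\hat r$.

*Step 1: purification.* The functions $u^\top\hat r$ with $\|u\|_1\le1$ form the convex hull of $2n$ functions. So with probability at least $1-\delta/2$, for all $u$ and $i$,

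$$\big|\hat{\mathbf E}_1|u^\top\hat r|-\mathbf E|u^\top r|\big|\le C\xi\|u\|_1,\qquad \big|\hat{\mathbf E}_1[g_iu^\top\hat r]-\mathbf E[g_iu^\top r]\big|\le C\xi\|u\|_1 .$$

We work on this event, with $c$ small. By (8), every feasible $u$ in step 1 of the algorithm has $\|u\|_1\le2$. The vector $\mathbf 1_i/(1+C\xi)$ is feasible, with objective at least $R_{ii}[g]-O(\xi)>0$. So the solution $\hat u_i$ meets the empirical constraint with equality, and $\mathbf E|\hat u_i^\top r|=1+O(\xi)$.

Put $u_i=\hat u_i/\mathbf E|\hat u_i^\top r|$. Then

$$\sum_ju_{ij}R_{ji}[g]\ge R_{ii}[g]-O(\xi),\qquad \mathbf E\big|q_i-|u_i^\top r|\big|=O(\xi),\qquad 0\le q_i\le2\Lambda .$$

As in the proof of Proposition 6, condition (10) holds with $\zeta=O(\xi)$. Let $a$ and $f$ be as in Lemma 15.

*Step 2: the mixture exists.* For $\lambda\ge0$, the classifier $h^\lambda$ minimizes $\langle\lambda,\hat f[h]\rangle$ over all $h$. The vectors $\hat f[h^\lambda]$ take finitely many values, so the convex set $\operatorname{conv}\{\hat f[h^\lambda]\}+\mathbb R_+^n$ is closed. If $z$ were outside it, a separating vector $\lambda\ge0$ would satisfy $\langle\lambda,z\rangle<\langle\lambda,\hat f[h^\lambda]\rangle$. This contradicts the minimizing property.

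*Step 3: generalization.* Fix $i$. The set $\{x:h^\lambda(x)=i\}$ is an intersection over $j\ne i$ of sets $\{\lambda_iq_i\ge\lambda_jq_j\}$, with strict inequality when $j<i$. For each $j$, these sets form a chain under inclusion as $\lambda$ varies.

Suppose $n$ points were shattered. Then each point would be excluded by a member of some chain that contains all the other points. One chain cannot do this for two different points, and there are only $n-1$ chains. So the VC dimension is at most $n-1$.

Condition on the first sample, and let $h^*$ attain $N_D^*$. Use the bound $q_i\le2\Lambda$ and a union bound over $i$. With probability at least $1-\delta/2$,

$$\|\hat f[h']-f[h']\|_\infty=O(\xi)$$

for $h'=h^*$ and for every $h'=h^\lambda$. By linearity, the same holds for all mixtures of the $h^\lambda$.

*Step 4: conclusion.* Since $\hat f[h]\le z$, the point $z$ is safe, and $\rho(N)\le2$,

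$$N(a+f[h])\le N(a+z)+O(\xi)\le\rho(N)\,N(a+f[h^*])+O(\xi).$$

Apply the left inequality of Lemma 15 to $h$ and the right inequality to $h^*$. Then divide by $1-\omega\ge1/2$. ∎

**Proof of Corollary 9.** If $g^0(X)\ne Y$, the margin condition gives $\|\hat\eta(X)-T\mathbf 1_Y\|_1\ge\gamma$. The Bayes 0-1 risk is at most $\varepsilon$, so

$$\mathbf E\|\tilde\eta(X)-T\mathbf 1_Y\|_1\le\mathbf E\|\eta(X)-\mathbf 1_Y\|_1=2\,\mathbf E\big[1-\|\eta\|_2^2\big]\le4\,\mathbf E\big[1-\max_i\eta_i\big]\le4\varepsilon .$$

By Markov's inequality and $\|T^{-1}\|_1\ge1$,

$$\|e[g^0]\|_\infty\le\frac{4\varepsilon+\mathbf E\|\hat\eta-\tilde\eta\|_1}{\gamma\pi_{\min}}\le\frac4{50}+c\le\frac13 .$$

Also $\varepsilon\le1/100$. Theorem 8 therefore gives $\|e[g^1]\|_\infty\le\theta$, where $\theta=26\varepsilon+C\xi\le1/3$.

The two bounds on $\Phi$ in Proposition 6 imply $\Phi\le1+120\theta$. A second application of Theorem 8, together with $N_D^*\le1$, completes the proof. ∎

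**Proof of Theorem 10.** Choose $\rho'\in(\rho,\rho(N))$. Take an error set $K$, with weights $\nu_i$ on $\mathcal Z$, that has no $\rho'$-safe point. In particular, $0\notin K$. By compactness, there are finitely many pairs $(a^k,v^k)\in\mathbb R^n_+\times K$ such that

$$\text{every }z\in K\text{ has }N(a^k+z)>\rho'N(a^k+v^k)\text{ for some }k. \tag{13}$$

*Construction.* Embed $\mathcal Z$ and $n$ further points $x_1,\dots,x_n$ in $\mathbb R^d$. Put

$$P_i^0=\big(1-t\nu_i(\mathcal Z)\big)\delta_{x_i}+t\nu_i,\qquad P_i^k=(1-ta_i^k)P_i^0+\frac{ta_i^k}{n-1}\sum_{j\ne i}P_j^0 .$$

Thus $P^k=M^kP^0$ for a row-stochastic matrix $M^k=I+O(t)$. For small $t$, the matrix

$$J^k=T^0\operatorname{diag}(\pi^0)(M^k)^{-1}$$

is invertible and has positive entries. These entries sum to $1$, because $(M^k)^{-1}\mathbf 1=\mathbf 1$.

Let $\pi^k$ be the vector of column sums of $J^k$, and write $J^k=T^k\operatorname{diag}(\pi^k)$. Let $D^k$ have prior $\pi^k$ and class-conditional distributions $P^k$. Its noisy distribution is given by the measures $J^kP^k=T^0\operatorname{diag}(\pi^0)P^0$, which do not depend on $k$. This proves (i), and the estimates on $T^k$ and $\pi^k$ in (ii).

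*Errors.* Let $e^0$ and $R^0$ refer to $P^0$, and let $e^k$ refer to $P^k$. For any $h$,

$$e_i^k=e_i^0+ta_i^k\Big(1-e_i^0-\frac1{n-1}\sum_{j\ne i}R_{ji}^0\Big).$$

Since $R^0_{ji}\le e^0_j$ for $j\ne i$, we get $\|e^k-e^0-ta^k\|_\infty=O(t)\|e^0\|_\infty$. So, uniformly in $h$,

$$N(e^k[h])=(1+O(t))\,N(ta^k+e^0[h]). \tag{14}$$

Let $z[h]\in K$ be the error vector of the restriction of $h$ to $\mathcal Z$. Then $e^0[h]\ge tz[h]$, with equality if $h$ assigns each $x_i$ to class $i$. Any classifier that does so has worst-class error $O(t)$ under every $D^k$. Since $K$ is compact and $0\notin K$, (14) also gives $\varepsilon(D^k)>0$. This proves (ii).

By (14), $N^*_{D^k}\le(1+O(t))\,tN(a^k+v^k)$. Combining this with (13) and (14), every $h$ satisfies, for some $k$ and all small $t$,

$$N(e^k[h])\ge(1-O(t))\,\rho'N^*_{D^k}\ge\rho N^*_{D^k}.$$

Here the threshold on $t$ does not depend on $h$. By (i), the output of a learner has the same law for all $k$. Apply the last inequality to its mean $\bar h=\mathbf Eh$. Jensen's inequality gives $\mathbf EN(e^k[h])\ge N(e^k[\bar h])$, which proves (iii). ∎

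**Proof of Theorem 11.**

*Upper bound.* Run Algorithm 2 with a universally consistent estimator, such as nearest neighbors (Stone, 1977), and take $\delta=1/m$. For each fixed pair $(D,T)$, we have $\xi\to0$ in probability.

Let $t$ be small and $(D,T)\in\mathcal P_t$, so that $0<N_D^*\le t$. By Corollary 9, with probability tending to $1$,

$$N(e[h])\le\rho(N)(1+Ct)N_D^* .$$

On this event, $\|e[h]\|_\infty=O(nt)$. By (1), $\phi(e[h])\le(\rho(N)+o(1))\phi_D^*$, where $o(1)$ vanishes as $t\to0$ uniformly over $\mathcal P_t$. Since $\phi$ is bounded, the complementary event contributes nothing as $m\to\infty$.

*Lower bound.* The price is at least $1$, so we may take $1\le\rho<\rho(N)$. Apply Theorem 10 with uniform $\pi^0$ and a matrix $T^0$ whose margin exceeds $\gamma$. For small $t$, its pairs lie in $\mathcal P_{O(t)}$.

There are finitely many pairs, so for any learner one of them satisfies (iii) for infinitely many sample sizes. By (1), $\phi\ge N$ and $\phi^*_{D^k}\le(1+o(1))N^*_{D^k}$. Letting $t\to0$ and then $\rho\uparrow\rho(N)$ completes the proof. ∎

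### A.4 Proofs for Section 6

**Proof of Proposition 12.** Put $k=n-1$ and number the classes $0,\dots,k$. Take distinct points $x_0$ and $x_j,y_j,w_j$ for $j\in[k]$, and set $x_{k+1}=x_1$. Use uniform priors and

$$P_j=(1-4t)\delta_{x_j}+2t\,\delta_{x_{j+1}}+t\,\delta_{w_j}+t\,\delta_{y_j}\quad(j\in[k]),$$

$$P_0=(1-kt-kt^2)\delta_{x_0}+\sum_{j=1}^k\big(t\,\delta_{w_j}+t^2\delta_{y_j}\big).$$

Each $\tilde\eta_j$ is an increasing function of $\eta_j$. The anchor of class $0$ is $x_0$. For $j\ge1$ and small $t$, the anchor is $y_j$, because

$$\eta_j(y_j)=\frac1{1+t}>\frac{1-4t}{1-2t}=\eta_j(x_j).$$

Thus $\hat T=TB$, where $B$ has columns $\mathbf 1_0$ and $(\mathbf 1_j+t\mathbf 1_0)/(1+t)$.

Write $C_0,\dots,C_k$ for the rows of the clean confusion matrix. The corrected matrix $\hat T^{-1}\tilde C$ has rows $C_0-t\sum_{j\ge1}C_j$ and $(1+t)C_j$. Its per-class errors are therefore

$$\hat e_0=\frac{e_0-t\sum_{j\ge1}(1-R_{j0})}{1-kt},\qquad \hat e_j=e_j\quad(j\ge1).$$

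Let $h^\circ$ assign $x_0$ to class $0$, and $x_j,y_j,w_j$ to class $j$. It has $\hat e_j=2t$ and $\hat e_0=kt^2/(1-kt)$. Hence $\|\hat e[h^\circ]\|_2^2=4kt^2+O(t^4)$.

For any classifier $h$, put $W=\sum_{j\ge1}(1-h_j(w_j))$. Each $x_j$ with $j\ge1$ contributes at least $2t$ to $\sum_{j\ge1}e_j$, so this sum is at least $(2k+W)t$. By Cauchy–Schwarz,

$$\|\hat e[h]\|_2^2\ge(4k+4W)\,t^2 .$$

Every minimizer therefore has $W=O(t^2)$. Its true error on class $0$ is at least $t(k-W)=kt-O(t^3)$.

Now modify $h^\circ$ by assigning every $w_j$ to class $0$. This gives $e_0=kt^2$ and $e_j=3t$ for $j\ge1$. Hence $\varepsilon(D_t)=O(t)$ and $\min_h\|e[h]\|_2\le(3\sqrt k+o(1))\,t$. The ratio is therefore at least $\sqrt k/3-o(1)$. ∎
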